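# On the Finite Termination of Simplicial Partitioning for Copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial partitioning test for copositivity of a matrix $A$ bisects edges $\{u,v\}$ with $u^{\mathsf T}Av<0$, called active edges, until none remain. Its termination is usually obtained from exhaustivity, which calls for additional controlling bisections and gives no guarantee on the boundary of the copositive cone. We give a rule which bisects only active edges, at points found by Gaussian elimination, and which decides the copositivity of every real symmetric matrix in exact arithmetic. The number of bisections is bounded by a doubly exponential function of the order $n$ alone. We also determine the optimal depth when simplices may be bisected individually and at arbitrary points. Every copositive matrix can then be certified within $n(n-1)/2$ generations by bisecting active edges, and some matrices need this many generations even if all edges may be bisected.

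**Mathematics Subject Classification:** 15B48; 90C20; 90C26

**Keywords:** Copositivity; Simplices; Partitioning; Finite Termination; Schur Complement

## 1 Introduction

Simplicial partitioning is a standard method for testing copositivity and for solving related optimisation problems [5, 6, 14]. Its well-known weakness is that it need not stop when the matrix lies on the boundary of the copositive cone. In this article we remove this weakness through the choice of the edge to bisect and of the point at which to bisect it.

Let $n\ge2$, let $e_1,\dots,e_n$ be the unit vectors, and let $\Delta^S=\{x\in\mathbb R^n_+\mid\sum_ix_i=1\}$. By a *simplex* we mean the convex hull $[v_1,\dots,v_n]$ of $n$ linearly independent points of $\Delta^S$. A *partition* is a finite set of simplices which cover $\Delta^S$ and have disjoint relative interiors. Its vertices and edges are those of its simplices, and two vertices are *neighbours* if they form an edge. A partition is *face-to-face* if any two of its simplices meet in a common face, possibly empty.

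To *bisect* an edge $\{u,v\}$ we pick a point $w=\alpha u+(1-\alpha)v$ with $\alpha\in(0,1)$. A simplex having this edge then has two *children*, obtained by substituting $w$ for $u$ or for $v$. An *individual* bisection replaces one such simplex by its children, and a *simultaneous* bisection replaces all of them. These are Algorithms 1 and 2 of Dickinson [7], except that we do not keep $\alpha$ away from $0$ and $1$.

The initial simplices have *generation* zero, and the generation of a child exceeds that of its parent by one. The *depth* of a partition is the largest generation occurring in it.

A simultaneous bisection of a face-to-face partition gives a face-to-face partition, and has the following properties.

- **(B1)** The vertex $w$ is new, every new edge contains $w$, and $\{u,v\}$ is the only edge to disappear.
- **(B2)** Every neighbour of $w$ is either $u$, or $v$, or a former common neighbour of $u$ and $v$.

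### 1.1 Certifying copositivity by partitioning

A symmetric matrix $A$ is *copositive* if $x^{\mathsf T}Ax\ge0$ on $\Delta^S$, and *strictly copositive* if this inequality is always strict. A *zero* of $A$ is a point $x\in\Delta^S$ with $x^{\mathsf T}Ax=0$. The copositive matrices which have a zero form the boundary of the copositive cone.

An edge $\{u,v\}$ is *active* if $u^{\mathsf T}Av<0$. A partition *certifies* $A$ if it has no active edge and $v^{\mathsf T}Av\ge0$ for each of its vertices. Such a partition proves copositivity, since a point $x=\sum_i\theta_iv_i$ of one of its simplices satisfies

$$x^{\mathsf T}Ax=\sum_{i,j}\theta_i\theta_j\,v_i^{\mathsf T}Av_j\ \ge\ \sum_i\theta_i^2\,v_i^{\mathsf T}Av_i\ \ge\ 0.\tag{1}$$

Bundfuss and Dür [5] search for such a partition by bisecting active edges. Their test stops for every matrix off the boundary, provided that the partitions are *exhaustive*, meaning that the largest diameter of their simplices tends to zero. To enforce this, a longest edge is bisected from time to time. Dickinson [7] showed that these *controlling* bisections need not give exhaustivity. He also showed that, when performed simultaneously, they do give termination for strictly copositive matrices [7, Example 4.2].

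Later variants apply stronger tests to each simplex [1, 14, 15], but their termination guarantees also exclude the boundary or involve a tolerance. This is an important case to exclude. If $\nu$ is the minimum of $x^{\mathsf T}Ax$ on $\Delta^S$ and $E$ is the all-ones matrix, then proving optimality means certifying the boundary matrix $A-\nu E$.

### 1.2 Results and related methods

Section 2 shows that neither exhaustivity nor a locally perfect choice of bisection point is enough. We then prove two theorems.

- **Theorem 3.1** gives a scheme which bisects only active edges, keeps the partition face-to-face, and in exact arithmetic stops with the correct answer for every real symmetric matrix. It uses no controlling bisections and solves no auxiliary optimisation problems. To our knowledge, it is the first rule for the test of [5] which is guaranteed to stop on all inputs.
- **Theorem 4.1** determines the worst-case depth of a best certificate made by individual bisections. For copositive matrices with at most $r$ positive eigenvalues it is exactly $rn-\binom{r+1}2$, whether or not we restrict ourselves to active edges. Without a condition on the eigenvalues it is $\binom n2$.

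In Section 5 we use the first theorem to close the gap between the partitioning bounds for standard quadratic optimisation.

Finite copositivity tests of other kinds are well known [2, 8, 9, 11, 16], and we do not claim to improve on their running times. We borrow two ideas from them. One is to pass to a Schur complement on the region where a row of the matrix is nonpositive, as done by Andersson, Chang and Elfving [2] and by Xu and Yao [16]. The other is the use of vectors $x\ge0$ with $Ax\ge0$, as in [8, 9]. Cutting a corner off a simplex and partitioning the remainder is used by Safi, Nabavi and Caron [12]. For integral unit forms, the bisection of active edges appears as von Höhne's edge reduction [10].

The mere existence of a certifying partition is not difficult. If $x_F$ minimises a copositive form on the face $F$ of $\Delta^S$, then $x_F^{\mathsf T}Ax_{F'}\ge0$ for $F\subseteq F'$, and one can partition along chains of faces. A closely related decomposition is used by Ari and Hildebrand [3, Section 5.3]. This construction, however, starts from a solution of the minimisation problem and does not proceed by bisections.

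## 2 Counter Examples

The obstacle on the boundary is the following familiar consequence of (1).

**Lemma 2.1.** *Suppose that a partition certifies $A$, and let $x$ be a zero of $A$ lying in a simplex $\Delta$ of this partition. Then $x$ is a convex combination of vertices of $\Delta$ which are zeros of $A$.*

*Proof.* By (1), we have $v_i^{\mathsf T}Av_i=0$ whenever $\theta_i>0$. $\square$

In particular, an isolated zero has to be hit exactly.

**Example 2.2.** Let $n=2$ and $x^{\mathsf T}Ax=(x_1-sx_2)^2$, where $s>0$. A certifying partition must have the vertex $(s,1)/(s+1)$. For $s=2$, midpoint bisections never produce it. Moreover, a sequence of partitions has only countably many vertices, so no sequence chosen independently of $A$ works for all $s$.

Now suppose that $\alpha$ is confined to $[\lambda,1-\lambda]$ for a fixed $\lambda>0$, as in [7]. At depth $h$, every vertex other than $e_1$ has second coordinate at least $\lambda^h$. A certificate therefore needs $h\ge\log(s+1)/\log(1/\lambda)$. To obtain a bound depending on $n$ alone, we must give up a fixed $\lambda$.

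One might next hope that it is enough to cut each active edge into two inactive ones. An adaptation of [7, Example 2.3] shows that it is not.

**Example 2.3.** Let

$$A=M^{\mathsf T}M,\qquad M=\begin{pmatrix}1&-1&0\\-1&1&1\end{pmatrix}.$$

Let $v_{2k}$ and $v_{2k+1}$ be the points of $\Delta^S$ proportional to $(k,k,1)$ and $(k+1,k,1)$. Their images under $M$ are positive multiples of $(0,1)$ and $(1,0)$ respectively.

In the triangle $[e_1,e_2,v_i]$, the edge $\{e_1,v_i\}$ is active for even $i$, and the edge $\{e_2,v_i\}$ is active for odd $i$. Bisecting this edge at $v_{i+1}$ cuts it into two inactive edges, and produces the triangle $[e_1,e_2,v_{i+1}]$. The process therefore continues for ever.

## 3 A Finite Partitioning Scheme

Our scheme maintains a set $S$ of *settled* vertices such that

$$y^{\mathsf T}Az\ge0\quad\text{whenever } y,z\in S\text{ are equal or are neighbours.}\tag{2}$$

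To settle a vertex $u$, we bisect all active edges between $u$ and $S$, and then settle the new vertices. The edges are always selected using $A$. The bisection points are computed from a second matrix $R$, which loses one positive eigenvalue at each level of the recursion. For $u^{\mathsf T}Ru>0$ we write

$$R/u:=R-\frac{Ru\,u^{\mathsf T}R}{u^{\mathsf T}Ru}.$$

---

**Algorithm 1** Copositivity test.

**Input:** A symmetric matrix $A$ and a face-to-face partition $\mathcal P_0$, for example $\{\Delta^S\}$.

1. **Let** $\mathcal P=\mathcal P_0$ and $S=\emptyset$.
2. **For** each vertex $u$ of $\mathcal P_0$, call $\mathrm{Settle}(u,A)$.
3. **Output** "copositive", together with $\mathcal P$.

---

**Algorithm 2** The procedure $\mathrm{Settle}(u,R)$, acting on $\mathcal P$ and $S$.

1. **Let** $N$ be the set of neighbours $v\in S$ of $u$ with $u^{\mathsf T}Av<0$.
2. **If** $u^{\mathsf T}Ru<0$, or if $u^{\mathsf T}Ru=0$ and $N\ne\emptyset$, stop the whole test and **output** "not copositive".
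3. **For** each $v\in N$, bisect $\{u,v\}$ simultaneously at
$$w_v=\frac{(u^{\mathsf T}Ru)\,v-(u^{\mathsf T}Rv)\,u}{u^{\mathsf T}Ru-u^{\mathsf T}Rv}.$$
4. **For** each $v\in N$, call $\mathrm{Settle}(w_v,R/u)$.
5. **Add** $u$ to $S$.

---

Each loop may be run in any order, and $\mathcal P_0$ may be the result of any finite number of heuristic simultaneous bisections. Only field operations and comparisons are used, so rational input gives rational output.

**Theorem 3.1.** *Let $A$ be a real symmetric matrix of order $n$ with $r$ positive eigenvalues, let $\mathcal P_0$ be a face-to-face partition, and let*

$$g:=\binom{n+r}{r+1}-n\ <\ 4^n.$$

*In exact arithmetic, Algorithm 1 is well defined, bisects only active edges, and stops at depth at most $g$, after fewer than $2^g|\mathcal P_0|$ bisections. If $A$ is copositive, it outputs a partition which certifies $A$. Otherwise it outputs "not copositive", and back substitution gives a vector $x\ge0$ with $x^{\mathsf T}Ax<0$.*

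We prove this in three lemmas. The first describes how $R$ is related to $A$.

**Definition 3.2.** Let $R$ be a symmetric matrix and $C\subseteq\mathbb R^n_+$ a convex cone. The pair $(R,C)$ is *admissible* if

- (a) $x^{\mathsf T}Ry\le x^{\mathsf T}Ay$ for all $x,y\in C$, and
- (b) for every $x\in C$ there is an $\hat x\ge0$ with $\hat x^{\mathsf T}A\hat x=x^{\mathsf T}Rx$.

The pair $(A,\mathbb R^n_+)$ is clearly admissible.

**Lemma 3.3.** *Let $(R,C)$ be admissible, let $u\in C$ satisfy $u^{\mathsf T}Ru>0$, and let*

$$C':=\{x\in C\mid u^{\mathsf T}Rx\le0\}.$$

*Then $(R/u,C')$ is admissible, and $R/u$ has one positive eigenvalue fewer than $R$.*

*Proof.* For $x,y\in C'$ we have

$$x^{\mathsf T}(R/u)y=x^{\mathsf T}Ry-\frac{(u^{\mathsf T}Rx)(u^{\mathsf T}Ry)}{u^{\mathsf T}Ru}\le x^{\mathsf T}Ry\le x^{\mathsf T}Ay,$$

which is (a). For $x\in C'$, the vector

$$x'=x-\frac{u^{\mathsf T}Rx}{u^{\mathsf T}Ru}\,u\tag{3}$$

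is a nonnegative combination of $x$ and $u$, and so lies in $C$. It satisfies $x'^{\mathsf T}Rx'=x^{\mathsf T}(R/u)x$, which gives (b).

Finally, $\mathbb R^n$ is the direct sum of the line through $u$ and the hyperplane $\{x\mid u^{\mathsf T}Rx=0\}$, and these are orthogonal with respect to both forms. The forms agree on the hyperplane. On the line, $R$ is positive definite and $R/u$ vanishes. The last claim now follows from Sylvester's law of inertia. $\square$

From now on, a call of Settle is understood to include its subcalls. Two facts about a call $\mathrm{Settle}(u,R)$ can be read off from Algorithm 2.

- **(C1)** Each edge bisected during the call is active. One of its endpoints is settled at that moment, and the other is $u$ or a vertex created during the call.
- **(C2)** If the call returns, then the vertices it has settled are exactly $u$ and those it has created.

**Lemma 3.4.** *Suppose that, at the start of a call $\mathrm{Settle}(u,R)$, condition (2) holds, $u\notin S$, and $\{u\}\cup N\subseteq C$ for a cone $C$ such that $(R,C)$ is admissible. Then the call is well defined and finite, and every vertex it creates lies in $C$. Either it stops the test, in which case $A$ is not copositive, or it returns with (2) still holding.*

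*Proof.* We use induction on the number of positive eigenvalues of $R$. By (a),

$$u^{\mathsf T}Rv\le u^{\mathsf T}Av<0\qquad\text{for all }v\in N.\tag{4}$$

Suppose that the call stops in its own line 2. If $u^{\mathsf T}Ru<0$, let $x=u$. Otherwise take $v\in N$ and let $x=v+tu$, with $t>0$ so large that $x^{\mathsf T}Rx=v^{\mathsf T}Rv+2t\,u^{\mathsf T}Rv<0$. In both cases $x\in C$ and $x^{\mathsf T}Rx<0$, so by (b) the matrix $A$ is not copositive.

If the call passes line 2, then $u^{\mathsf T}Au\ge u^{\mathsf T}Ru\ge0$. If also $N=\emptyset$, then adding $u$ to $S$ preserves (2). These cases cover every $R$ without a positive eigenvalue.

In the remaining case $N\neq\emptyset$ and $u^{\mathsf T}Ru>0$. Let $C'$ be as in Lemma 3.3, and let $S_0$ be the set $S$ at the start of the call.

*Line 3.* By (B1), each $\{u,v\}$ with $v\in N$ is still an edge when its turn comes. By (4), the point $w_v$ lies strictly between $u$ and $v$, and hence in $C$. It satisfies $u^{\mathsf T}Rw_v=0$. Using (4) and (a), we obtain

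$$v\in C',\qquad w_v\in C',\qquad u^{\mathsf T}Aw_v\ge0\qquad\text{for all }v\in N.\tag{5}$$

*Line 4.* We show that each subcall satisfies the hypotheses of the lemma with the pair $(R/u,C')$. Consider the subcall for $w=w_v$, and assume that this has been shown for the earlier subcalls and that they have returned. By the induction hypothesis, (5) and (C2), condition (2) holds, $w\notin S$, and $S\setminus S_0\subseteq C'$.

Let $y$ be a settled neighbour of $w$ with $y^{\mathsf T}Aw<0$. We must show that $y\in C'$, and so may assume that $y\in S_0$. Then $y$ is older than $w$, so by (B1) the edge $\{w,y\}$ was created together with $w$. As $y\neq u$, property (B2) shows that either $y=v$, or $y$ was then a common neighbour of $u$ and $v$. In the latter case, by (B1), it was already a common neighbour at the start of the call.

In both cases, $y$ was a neighbour of $u$ at the start of the call, and $y^{\mathsf T}Av\ge0$ by (2). Since $w$ is a convex combination of $u$ and $v$, the inequality $y^{\mathsf T}Aw<0$ forces $y^{\mathsf T}Au<0$. Hence $y\in N\subseteq C'$, as required.

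The induction hypothesis therefore applies to every subcall. In particular, all created vertices lie in $C'\subseteq C$, and a subcall stops the test only if $A$ is not copositive.

*Line 5.* Suppose that all subcalls return. Let $X$ denote the growing set consisting of $S_0$ and the vertices created so far during the call. Immediately after line 3, every neighbour $y\in X$ of $u$ satisfies $u^{\mathsf T}Ay\ge0$. Indeed, such a neighbour either belongs to $S_0\setminus N$ or is one of the $w_v$.

By (C1), each later bisection in the call is of an edge with both endpoints in $X$. By (B2), the new vertex is a neighbour of $u$ only if both endpoints are, and it then inherits the inequality from them. At the end of line 4 we have $X=S$, by (C2). Adding $u$ to $S$ thus preserves (2). $\square$

This already shows that the scheme is finite. To bound its length, fix a simplex of the final partition. At each moment, we call the simplex of the current partition which contains it the *tracked* simplex.

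**Lemma 3.5.** *Consider a call $\mathrm{Settle}(u,R)$ made during Algorithm 1, where $R$ has $s$ positive eigenvalues. Suppose that, at the start of the call, the tracked simplex has $m$ settled vertices.*

1. *If $u$ is not one of its vertices, then the call changes neither the tracked simplex nor the number of its settled vertices.*
2. *If $u$ is one of its vertices, then the call bisects the tracked simplex at most $\binom{m+s}{s}-1$ times. If the call returns, the tracked simplex then has $m+1$ settled vertices.*

*Proof.* The tracked simplex can acquire a newly created vertex only by being bisected. The first statement thus follows from (C1) and (C2).

Now let $u$ be a vertex of the tracked simplex. By (C1) and (C2), its other $n-m-1$ unsettled vertices remain unsettled throughout the call, and remain vertices of the tracked simplex. On return, all of its other vertices are settled. This proves the last claim.

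For the number of bisections we use induction on $s$. If $s=0$, there are none. Let $s\ge1$. Line 3 bisects the tracked simplex at most once for each of its $m$ settled vertices.

In line 4, only the subcalls for vertices of the tracked simplex matter. At the start of such a subcall, the tracked simplex has at most $m$ settled vertices, and this number increases by one from each such subcall to the next. By Lemma 3.3, the matrix $R/u$ has $s-1$ positive eigenvalues. The total is therefore at most

$$m+\sum_{j=0}^m\left(\binom{j+s-1}{s-1}-1\right)=\binom{m+s}{s}-1.\qquad\square$$

*Proof of Theorem 3.1.* Lemma 3.4, with $C=\mathbb R^n_+$, applies in turn to each call in line 2 of Algorithm 1. If they all return, then every vertex is settled by (C2), and (2) says that $\mathcal P$ certifies $A$. Otherwise $A$ is not copositive. A violating vector is then found by taking the vector $x$ from the proof of Lemma 3.4 and applying (3) once for each enclosing call, from the innermost outwards.

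By Lemma 3.5, the generation of any final simplex is at most

$$\sum_{m=0}^{n-1}\left(\binom{m+r}{r}-1\right)=g.$$

The final partition thus has at most $2^g|\mathcal P_0|$ simplices, and every bisection increases their number. $\square$

**Example 3.6.** Let $n=3$ and $A=3I-E$. The only zero is the barycentre, so by Lemma 2.1 no sequence of midpoint bisections certifies $A$. We run Algorithm 1 from $\{\Delta^S\}$, writing vertices up to positive scaling.

The vertex $e_1$ is settled at once. Settling $e_2$ creates $(2,1,0)$. Settling $e_3$ creates $(2,0,1)$, $(4,2,3)$ and $(0,2,1)$, which we take in this order in both loops. They are settled using the form $x^{\mathsf T}(A/e_3)x=\frac32(x_1-x_2)^2$.

The first of them needs no bisection. The second has an active edge to $e_2$, which is bisected at $(4,4,3)$. The third has an active edge to $(4,2,3)$, which is bisected at $(1,1,1)$. After these six bisections, $A$ is certified.

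## 4 The optimal depth

We now ask how deep a certificate has to be when the bisections are chosen as well as possible. In this section, partitions are obtained from $\{\Delta^S\}$ by individual bisections, and need not be face-to-face.

For a copositive matrix $A$, let $d(A)$ be the least depth of such a partition certifying $A$. Let $d_{\rm act}(A)$ be the least depth when only active edges may be bisected. Clearly $d(A)\le d_{\rm act}(A)$.

**Theorem 4.1.** *Let $1\le r\le n$. As $A$ ranges over the copositive matrices of order $n$ with at most $r$ positive eigenvalues,*

$$\max_A d(A)=\max_A d_{\rm act}(A)=D:=rn-\binom{r+1}{2}.$$

*Both maxima are attained by an integer positive semidefinite matrix. In particular, over all copositive matrices of order $n$, both maxima equal $\binom n2$.*

Note that $D=\sum_{j=1}^{n-1}\min\{j,r\}$.

### 4.1 The upper bound

For a vector $x$ and an index set $K$, let $x_K$ agree with $x$ on $K$ and vanish elsewhere.

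**Lemma 4.2.** *Let $G$ be a copositive matrix of order $m$ with at most $r$ positive eigenvalues. Then there are an index $i$, an index set $J\not\ni i$ with $|J|\le\min\{m-1,r\}$, and a vector $x\ge0$ with support $J\cup\{i\}$, such that $Gx\ge0$ and*

$$x_K^{\mathsf T}G(x-x_K)<0\qquad\text{for all nonempty }K\subseteq J.\tag{6}$$

*Proof.* Choose $i$ such that $\min\{x^{\mathsf T}Gx\mid x\ge0,\ x_i=1\}$ is attained. If $G$ is strictly copositive then any index will do, and otherwise we take an index in the support of a zero.

Let $x$ be a minimiser with minimal support $J\cup\{i\}$, where $i\notin J$. The optimality conditions give $(Gx)_j\ge0$ for $j\ne i$, with equality for $j\in J$. Hence also $(Gx)_i=x^{\mathsf T}Gx\ge0$.

The principal submatrix of $G$ indexed by $J$ is positive definite. Otherwise there is a nonzero $y$, supported in $J$, with $y^{\mathsf T}Gy\le0$, and we may assume that it has a negative entry. Then

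$$(x+ty)^{\mathsf T}G(x+ty)=x^{\mathsf T}Gx+t^2y^{\mathsf T}Gy\le x^{\mathsf T}Gx.$$

Increasing $t$ from zero until an entry vanishes contradicts the choice of $x$.

It follows that $|J|\le r$. For nonempty $K\subseteq J$ we have $x_K^{\mathsf T}Gx=0$, and so $x_K^{\mathsf T}G(x-x_K)=-x_K^{\mathsf T}Gx_K<0$. $\square$

We call a vertex $y$ of a simplex $\Delta$ *safe* if $y^{\mathsf T}Az\ge0$ for all $z\in\Delta$. The case $m=n$ of the next lemma gives $d_{\rm act}(A)\le D$.

**Lemma 4.3.** *Let $A$ be copositive with at most $r$ positive eigenvalues, and let $\Delta$ have at least $n-m$ safe vertices, where $1\le m\le n$. Then all active edges can be removed from $\Delta$ by bisecting active edges, within $\sum_{j=1}^{m-1}\min\{j,r\}$ further generations.*

*Proof.* For $m=1$ there is no active edge. For $m\ge2$, set aside $n-m$ safe vertices, and let the others be the columns $v_1,\dots,v_m$ of a matrix $V$. The matrix $G=V^{\mathsf T}AV$ is copositive and has at most $r$ positive eigenvalues, so we may apply Lemma 4.2 to it. For $K\subseteq J$, let $p_K\in\Delta$ be the normalisation of $V(x-x_K)$. In particular, $p_J=v_i$.

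Starting with $K=J$, we maintain the property that every current piece of $\Delta$ has among its vertices $p_K$, all $v_j$ with $j\in K$, and the vertices set aside. If $K\ne\emptyset$, then (6) gives a $j\in K$ with $v_j^{\mathsf T}Ap_K<0$. The point $p_{K\setminus\{j\}}$ lies strictly between $p_K$ and $v_j$. We bisect this active edge at that point in every piece, after which the property holds for $K\setminus\{j\}$.

After $|J|\le\min\{m-1,r\}$ generations, every piece has the vertex $p_\emptyset$. Since $Gx\ge0$, we have $p_\emptyset^{\mathsf T}Av_j\ge0$ for $j=1,\dots,m$. The same inequality holds for the vertices set aside, as they are safe. Thus $p_\emptyset$ is safe in every piece. Each piece now has at least $n-m+1$ safe vertices, and we conclude by induction. $\square$

### 4.2 The lower bound

A simplex of generation $h$ depends on only $h$ real parameters. We construct a matrix which forces some simplex to line up closely with a prescribed chain of subspaces, and such a chain depends on $D$ parameters.

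The value of $D$ is the same for $r=n$ as for $r=n-1$, so we may assume that $k:=n-r\ge1$. Let $\mathcal M$ be the set of $r\times n$ matrices $M=(M_1\ \ M_2)$, where $M_1$ is $r\times k$ and $M_2$ is unit lower triangular. This is an affine space with $rk+\binom r2=D$ free entries.

We say that $M\in\mathcal M$ *fits* a simplex if its vertices can be arranged as the columns of a matrix $V$ such that $MV=(0\ \ U)$, with $U$ upper triangular of order $r$.

**Lemma 4.4.** *There is a nonzero polynomial $\Phi$ on $\mathcal M$ which vanishes at every matrix that fits a simplex of generation less than $D$.*

*Proof.* Suppose that $MV=(0\ \ U)$ as above, and let $V_{[j]}$ be the leading principal submatrix of $V$ of order $j$. The matrix

$$\begin{pmatrix}I&0\\M_1&M_2\end{pmatrix}V=\begin{pmatrix}V_{[k]}&*\\0&U\end{pmatrix}$$

is nonsingular and has the same leading principal minors as $V$. Hence $V_{[j]}$ is nonsingular for all $j\ge k$.

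Row $i$ of $M$ has the form $(a^{\mathsf T},1,0,\dots,0)$, where $a\in\mathbb R^j$ and $j=k+i-1$. It annihilates the first $j$ columns of $V$, and so

$$a^{\mathsf T}=-(V_{j+1,1},\dots,V_{j+1,j})\,V_{[j]}^{-1}.\tag{7}$$

For a simplex of generation $h$ we have $V=B_1\cdots B_h\Pi$. Here $\Pi$ is a permutation matrix, and $B_s$ is the identity with some column $e_p$ replaced by $\alpha_se_p+(1-\alpha_s)e_q$. There are finitely many choices of $h<D$, of $\Pi$, and of the pairs $(p,q)$. We may discard any choice for which $\det V_{[j]}$ vanishes identically for some $j\ge k$.

For each remaining choice, (7) expresses the $D$ free entries of $M$ as rational functions of $\alpha_1,\dots,\alpha_h$. As $h<D$, these functions are algebraically dependent, and so satisfy a nonzero polynomial. We let $\Phi$ be the product of these polynomials. $\square$

Fix $M\in\mathcal M$ whose free entries are negative integers and for which $\Phi(M)\ne0$. This is possible because a nonzero polynomial cannot vanish on a product of infinite sets. The matrix $M_2^{-1}$ is nonnegative with unit diagonal, so $\ker M$ contains the strictly positive vector $(\mathbf 1,-M_2^{-1}M_1\mathbf 1)$. For a positive integer $t$, let

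$$T=\operatorname{diag}(t,t^2,\dots,t^r),\qquad A_t=M^{\mathsf T}T^2M.$$

This is an integer positive semidefinite matrix of rank $r$. The following lemma therefore completes the proof of Theorem 4.1.

**Lemma 4.5.** *For all sufficiently large $t$ we have $d(A_t)\ge D$.*

*Proof.* Suppose that a partition of depth less than $D$ certifies $A_t$. It has at most $2^D$ simplices. As $\dim\ker M=k$, we can choose a strictly positive $z\in\ker M\cap\Delta^S$ which is not in the linear span of any $k-1$ vertices of the partition. By Lemma 2.1, each simplex containing $z$ has at least $k$ vertices in $\ker M$, and by linear independence it has exactly $k$.

The map $TM$ sends the other $r$ vertices of such a simplex to linearly independent vectors. Scale these to unit length and collect them as the columns of a matrix $Y$. As no edge is active, $Y^{\mathsf T}Y$ is nonnegative with unit diagonal. Hence $\|Y\theta\|\ge\|\theta\|$ for all $\theta\ge0$, in the Euclidean norm. The cone $Y\mathbb R^r_+$ therefore covers at most a fraction $|\det Y|$ of the volume of the unit ball.

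The cones over the simplices containing $z$ cover a neighbourhood of $z$ in $\mathbb R^n$. Since $TM$ is surjective and sends $z$ to zero, the corresponding cones $Y\mathbb R^r_+$ cover $\mathbb R^r$. For one of these simplices, which we now fix, we thus have $|\det Y|\ge2^{-D}$.

The entries of $Y$ have modulus at most one. Expanding repeatedly along the last row, we can order the columns so that the leading principal minors $\mu_j$ satisfy $|\mu_{j-1}|\ge|\mu_j|/j$. Then $|\mu_j|\ge2^{-D}/r!$ for all $j$.

Consequently $Y=LU$, with $L$ unit lower triangular and $U$ upper triangular. For $i>j$, the entry $L_{ij}$ is a minor of $Y$ divided by $\mu_j$. By Hadamard's inequality,

$$|L_{ij}|\le r!\,2^D.\tag{8}$$

Let $V$ list the $k$ vertices in $\ker M$ first, followed by the others in the order just chosen. Then $TMV=(0\ \ YH)$ for a positive diagonal matrix $H$. The matrix

$$M^{(t)}:=(T^{-1}LT)^{-1}M$$

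belongs to $\mathcal M$ and satisfies $M^{(t)}V=(0\ \ T^{-1}UH)$. It therefore fits our simplex, and so $\Phi(M^{(t)})=0$.

For $i>j$, the $(i,j)$ entry of $T^{-1}LT$ is $t^{j-i}L_{ij}$, which by (8) has modulus at most $r!\,2^D/t$. If $d(A_t)<D$ for arbitrarily large $t$, then $M^{(t)}\to M$ along these values. This gives $\Phi(M)=0$, a contradiction. $\square$

The matrices certified by a given partition form a polyhedral cone, which is the inner approximation of the copositive cone used in [6]. By Theorem 4.1, the union of these cones over all partitions of depth at most $h$ is the whole copositive cone if and only if $h\ge\binom n2$.

## 5 Closing the gap in standard quadratic optimisation

We finish with the application which motivates [7]. Let $A$ be symmetric, $f(x)=x^{\mathsf T}Ax$ and $\nu=\min\{f(x)\mid x\in\Delta^S\}$. For a partition $\mathcal P$, let $U_f(\mathcal P)$ be the least value of $f$ at a vertex. Let $L_f(\mathcal P)$ be the least value of $u^{\mathsf T}Av$ over vertices $u,v$ which are equal or are neighbours.

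We have $L_f(\mathcal P)\le\nu\le U_f(\mathcal P)$, and exhaustivity makes the gap tend to zero [7, Example 1.1]. We can now close it exactly, without knowing $\nu$ in advance. As in Bomze and Danninger [4], we alternate descent steps with copositivity tests.

**Corollary 5.1.** *In exact arithmetic, a minimiser of $f$ on $\Delta^S$ and a face-to-face partition $\mathcal P$ with $L_f(\mathcal P)=U_f(\mathcal P)=\nu$ can be found with at most $2^n-1$ runs of Algorithm 1, each continuing from the partition left by the previous run.*

*Proof.* Call $x\in\Delta^S$ *basic* if it is the unique minimiser of $f$ on the affine hull of the smallest face of $\Delta^S$ containing it. There are at most $2^n-1$ basic points, and $e_1$ is one of them.

From any point we can reach a basic point without increasing $f$. If $f$ is strictly convex on the affine hull of the current face, we move towards its minimiser there, stopping on reaching either that point or the boundary of the face. Otherwise $f$ is concave on some chord of the face through the current point, and we move to the better end of this chord. Each step reaches a basic point or reduces the support.

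Starting with $x=e_1$, run Algorithm 1 on $A-f(x)E$. If this matrix is not copositive, we obtain a point of $\Delta^S$ with a value less than $f(x)$. We descend from it to a new basic point $x$ and repeat. No basic point can occur twice, so within $2^n-1$ runs we obtain a partition $\mathcal P$ which certifies $A-f(x)E$.

As $u^{\mathsf T}Ev=1$ for all $u,v\in\Delta^S$, we then have $L_f(\mathcal P)\ge f(x)$. Since $x$ is a zero of $A-f(x)E$, Lemma 2.1 gives a vertex with value $f(x)$. Hence $U_f(\mathcal P)\le f(x)$, and both bounds equal $\nu=f(x)$. $\square$

## 6 Conclusion

We have shown that bisecting active edges, in a suitable order and at suitable points, decides the copositivity of every real symmetric matrix in exact arithmetic. Exhaustivity and controlling bisections are not needed. For individual bisections, the optimal worst-case depth is $\binom n2$, and bisecting inactive edges does not reduce it.

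Theorem 3.1 cannot extend to polynomials of arbitrary degree, since there is a nonnegative polynomial which no simplicial partition certifies [13].

The bound in Theorem 3.1 is doubly exponential in $n$, and we do not know whether it is close to tight. The construction of optimal depth, on the other hand, solves quadratic programs and need not give a face-to-face partition. It remains open whether a rule which bisects only active edges, with polynomial work per simplex, can achieve depth polynomial in $n$.
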